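# Subgradient Stopping Rules for the ADMM and the Method of Multipliers: Geometric Tolerances Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to truncate a subproblem of the alternating direction method of multipliers (ADMM) is to stop once a subgradient of its objective has norm at most $\epsilon_k$. Eckstein and Yao left open whether summable tolerances make this rule convergent without rank or strong convexity assumptions. We show that they do not, and we identify the condition that replaces summability. For the class of warm-started inner solvers satisfying a standard sufficient-decrease condition, a nonincreasing summable tolerance sequence guarantees convergence on every convex problem with a KKT point if and only if $\sum_{j\ge k}\epsilon_j=O(\epsilon_k)$. Sufficiency holds with both subproblems inexact, even when exact subproblem solutions do not exist, and extends to the method of multipliers with nonlinear convex constraints and varying penalties. For each tolerance sequence $k^{-\gamma}$ with $\gamma>1$, we give a smooth three-variable problem on which inner gradient steps satisfying the strong Wolfe conditions leave the constraint violation constant forever. Without sufficient decrease, no tolerance sequence guarantees convergence.

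## 1 Introduction

Let $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ be closed proper convex, and let $M$ be an $m\times n$ matrix. We study the problem

$$\min\ f(x)+g(z)\quad\text{s.t.}\quad Mx=z \tag{P}$$

and its dual

$$\min_{p\in\mathbb R^m}\ f^*(-M^\top p)+g^*(p). \tag{D}$$

Given $c>0$, iteration $k$ of the ADMM [18, 19] obtains $x^k$ and then $z^k$ by minimizing

$$\phi_k(x)=f(x)+\langle p^{k-1},Mx\rangle+\tfrac c2\|Mx-z^{k-1}\|^2, \tag{1}$$

$$\psi_k(z)=g(z)-\langle p^{k-1},z\rangle+\tfrac c2\|Mx^k-z\|^2, \tag{2}$$

and sets $p^k=p^{k-1}+c(Mx^k-z^k)$. If $g$ is the indicator function of a point, this is the classical method of multipliers.

When (1) requires an iterative solver, one usually starts it at $x^{k-1}$ and stops it at the first point where it finds a subgradient of norm at most $\epsilon_k$. We call this the *plain rule*. General-purpose augmented Lagrangian methods use tests of this kind [6, 10].

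Convex convergence theory is built on other tests. Rockafellar's criterion [24] bounds the optimality gap of the subproblem, and that of Eckstein and Bertsekas [13] bounds the distance to its solution. These quantities can be estimated under strong convexity. The gap can also be estimated on a bounded domain [21] or, for conic programs, under Robinson's constraint qualification [11]. A proximal term [24] supplies strong convexity, but changes the algorithm.

The subgradient criteria known to work in general modify the plain rule. Eckstein [12] divides the tolerance by a factor that grows like $\|x^k\|$. Eckstein and Silva [14] use a relative test involving an auxiliary sequence, which also appears in the recent method of Eckstein and Yu [16]. Eckstein and Yao [15] carried both devices over to the ADMM. For the plain rule, which is their Algorithm 3.1.1, they prove convergence with summable tolerances when $f$ is strongly convex or $M$ has full column rank, and they note that no proof is known in general. They also point out that the theory offers no guidance in choosing among summable sequences. Their experiments, in which $M=I$, use $\epsilon_k=k^{-3/2}$.

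This paper settles the general case. Call a positive sequence *geometric* if

$$\sum_{j\ge k}\epsilon_j=O(\epsilon_k). \tag{3}$$

For example, (3) holds if $\epsilon_{k+1}\le\theta\epsilon_k$ for some $\theta<1$. It fails for $k^{-\gamma}$ and for $e^{-\sqrt k}$. Our main result, Proposition 15, concerns the class of inner solvers whose steps satisfy a sufficient-decrease condition:

> *A nonincreasing summable sequence $\{\epsilon_k\}$ makes the plain rule converge, for every such solver and every instance of (P) with a KKT point, if and only if it is geometric.*

Here convergence means convergence of the multipliers together with asymptotic primal feasibility and optimality, as for the general-case methods in [15]. The ratio $\theta$ may be arbitrarily close to $1$, whatever the problem and the solver. The functions $\phi_k$ need not attain their minima, a situation that can occur even when a KKT point exists [9].

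The difficulty is that the error in the usual convergence proof is $\langle y^k,x^k-x^*\rangle$, where $y^k$ is the accepted subgradient, and $\{x^k\}$ may be unbounded. We close the estimate with two observations. First, a sufficient-decrease solver travels a distance of order at most $\Delta/\epsilon_k$ while reducing $\phi_k$ by $\Delta$, and the total reduction is controlled by the accumulated error. Second, the error depends only on the distance from $x^k-x^*$ to a recession cone, and in finite dimensions that distance is a vanishing fraction of $\|x^k-x^*\|$, up to controllable terms. The first observation bounds the accumulated error by a multiple of itself. The second makes that multiple less than one.

It is classical that small subgradients need not imply near-optimality on unbounded level sets; see Todd [26] and Auslender, Cominetti, and Crouzeix [4]. Our main counterexamples show that the multiplier update can sustain such behavior even when every inner step achieves sufficient decrease.

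Section 2 defines the algorithm and the class of solvers. Section 3 proves sufficiency, for both the ADMM and the general method of multipliers. It also shows that summability is enough when the solution set is bounded, and that sufficiently fast polynomial decay is enough for each semialgebraic problem. Section 4 proves necessity and gives the smooth examples. Throughout, we assume the following.

**Assumption 1.** *There is a KKT point of (P), meaning a triple $(x^*,z^*,p^*)$ with $-M^\top p^*\in\partial f(x^*)$, $p^*\in\partial g(z^*)$, and $Mx^*=z^*$.*

## 2 Formalizing the Stopping Rule and the Inner Solver

We adopt the model of an inner solver from [15].

**Assumption 2.** *There is a mapping $\mathcal F$ such that, for any $(p,z,c,\bar x)$, the pairs $(x^l,y^l)=\mathcal F(p,z,c,\bar x,l)$, $l=1,2,\dots$, satisfy $y^l\to0$ and*
$$y^l\in\partial f(x^l)+M^\top\big(p+c(Mx^l-z)\big).$$

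The argument $\bar x$ is the starting point. We need no model of the solver for (2), whose objective is strongly convex.

---

**Algorithm 2.1** Inexact ADMM with the plain rule

**initialization:** Choose $c>0$, points $x^0,z^0,p^0$, positive tolerances $\{\epsilon_k\}$, and nonnegative summable tolerances $\{\tau_k\}$.

**for** $k=1,2,\dots$

1. For $l=1,2,\dots$, compute $(x^{k,l},y^{k,l})=\mathcal F(p^{k-1},z^{k-1},c,x^{k-1},l)$, until $\|y^{k,l}\|\le\epsilon_k$.
2. Set $x^k=x^{k,l}$ and $y_1^k=y^{k,l}$.
3. Find $z^k$ and $y_2^k\in\partial\psi_k(z^k)$ with $\|y_2^k\|\le\tau_k$.
4. Set $p^k=p^{k-1}+c(Mx^k-z^k)$.

---

**Definition 3.** *A run of Algorithm 2.1* converges *if $\{p^k\}$ converges to a solution of (D), $Mx^k-z^k\to0$, and $f(x^k)+g(z^k)$ converges to the optimal value of (P).*

By lower semicontinuity, every limit point of $\{(x^k,z^k)\}$ in a convergent run solves (P).

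**Definition 4.** *Write $x^{k,0}=x^{k-1}$ and $s^{k,l}=x^{k,l}-x^{k,l-1}$. A run is a* descent run *if there is $\kappa>0$ such that each inner step taken with $k\ge2$ satisfies at least one of*

$$l\ge2\quad\text{and}\quad\phi_k(x^{k,l-1})-\phi_k(x^{k,l})\ge\kappa\|s^{k,l}\|\,\|y^{k,l-1}\|, \tag{4}$$

$$\phi_k(x^{k,l-1})-\phi_k(x^{k,l})\ge\kappa\|s^{k,l}\|\max\{\|y^{k,l}\|,\ \|s^{k,l}\|-1\}. \tag{5}$$

A solver that first tests its starting point takes $x^{k,1}=x^{k,0}$, which satisfies (5).

Condition (4) is the strong descent inequality of Absil, Mahony, and Andrews [1]. It holds for Armijo or Wolfe steps along directions whose angles with the negative gradient are bounded away from $\pi/2$.

Condition (5) holds if the decrease is at least $a\|s^{k,l}\|^{1+q}$ and $\|y^{k,l}\|\le b\|s^{k,l}\|^q$, for fixed $a,b>0$ and $q\ge1$. The case $q=1$ is the framework of Attouch, Bolte, and Svaiter [3], which includes proximal gradient, inexact proximal point, and proximal Gauss–Seidel methods. The case $q=2$ includes cubically regularized Newton methods [22].

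The convergence proofs use Definition 4 only through the following inequality, which has the form of the displacement bound in Ekeland's principle [17].

**Lemma 5.** *In a descent run, the decrease $\Delta_k=\phi_k(x^{k-1})-\phi_k(x^k)$ satisfies*

$$\epsilon_k\|x^k-x^{k-1}\|\le\Delta_k/\kappa+\epsilon_k(1+\epsilon_k)\qquad(k\ge2). \tag{6}$$

*Proof.* Every trial subgradient before the last has norm greater than $\epsilon_k$. Each step therefore reduces $\phi_k$ by at least $\kappa\epsilon_k\|s^{k,l}\|$, with one possible exception: a final step of type (5) and of length at most $1+\epsilon_k$. That step does not increase $\phi_k$. Summing over the steps gives (6). $\square$

## 3 Convergence Analysis through Recession Directions

### 3.1 A recession estimate

Fix a KKT point $(x^*,z^*,p^*)$, translate it to the origin, and replace $f$ and $g$ by

$$x\mapsto f(x^*+x)-f(x^*)+\langle p^*,Mx\rangle,\qquad z\mapsto g(z^*+z)-g(z^*)-\langle p^*,z\rangle.$$

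The subproblem and dual objectives change only by translations and additive constants. The primal objective changes by a constant plus $\langle p^*,Mx-z\rangle$. Definitions 3 and 4 are thus unaffected, and we may assume in this section that

$$f,\ g,\ f^*,\ g^*\ \text{ are nonnegative and vanish at }0. \tag{7}$$

Define

$$K=\{d\mid Md=0,\ f(td)=0\ \ \forall t\ge0\},\qquad \ell(x)=1+f(x)+\|Mx\|.$$

The set $K$ is a closed convex cone, and $(d,0)$ solves (P) for each $d\in K$. For $\delta\ge0$, let $\Gamma(\delta)\in[0,+\infty]$ be the least constant such that

$$\operatorname{dist}(x,K)\le\delta\|x\|+\Gamma(\delta)\,\ell(x)\qquad\forall x\in\operatorname{dom}f. \tag{8}$$

**Lemma 6.** *The constant $\Gamma(\delta)$ is finite for each $\delta>0$. Moreover, if $y\in\partial f(x)+M^\top\mu$ for some $\mu$, then $\langle y,x\rangle\le\|y\|\operatorname{dist}(x,K)$.*

*Proof.* If $\Gamma(\delta)=+\infty$, there are points $x_i\in\operatorname{dom}f$ with

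$$\|x_i\|\ge\operatorname{dist}(x_i,K)>\delta\|x_i\|+i\,\ell(x_i).$$

Then $\|x_i\|\to\infty$ and $\ell(x_i)/\|x_i\|\to0$. Along a subsequence, $x_i/\|x_i\|$ converges to some $d$ with $Md=0$ and $\operatorname{dist}(d,K)\ge\delta$. For any $t\ge0$, lower semicontinuity, convexity, and (7) give

$$0\le f(td)\le\liminf_i f(tx_i/\|x_i\|)\le\liminf_i\,t f(x_i)/\|x_i\|=0.$$

Hence $d\in K$, a contradiction.

For the second claim, take $d\in K$. The subgradient inequality gives $0=f(td)\ge f(x)+\langle y-M^\top\mu,td-x\rangle$ for all $t\ge0$, so $\langle y,d\rangle\le0$. Therefore $\langle y,x\rangle\le\|y\|\|x-d\|$. Now minimize over $d$. $\square$

### 3.2 Common elements of the convergence proofs

**Definition 7.** *A positive summable sequence $\{\epsilon_k\}$ is* adapted *to $(f,M)$ if there are $\delta_k\in[0,1]$ such that, with $\Gamma_k=\Gamma(\delta_k)$,*

$$\sum_k\epsilon_k\Gamma_k<\infty,\qquad\lim_{k\to\infty}\frac1{\epsilon_k}\sum_{j\ge k}\delta_j\epsilon_j=0. \tag{9}$$

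If $\Gamma(0)<\infty$, every summable sequence is adapted, with $\delta_k\equiv0$.

**Lemma 8.**

1. *A geometric sequence is adapted to every $(f,M)$.*
2. *If $f$ is semialgebraic, there is $\beta\in(0,1]$ such that every positive nonincreasing sequence with $\sum_k\epsilon_k^\beta<\infty$ is adapted.*
3. *We have $\Gamma(0)<\infty$ if $K$ is a subspace, if $\dim\ker M\le1$, or if $f$ is the sum of a convex quadratic function and a polyhedral convex function.*

*Proof.* For part 1, use Lemma 6 to choose $k_1<k_2<\cdots$ with $\Gamma(1/i)\sum_{k\ge k_i}\epsilon_k\le2^{-i}$. Set $\delta_k=1/i$ for $k_i\le k<k_{i+1}$, and $\delta_k=1$ for $k<k_1$. This gives the first condition in (9). The second follows from (3), because $\delta_k$ decreases to zero.

For part 2, the Tarski–Seidenberg theorem shows that $\Gamma$ is semialgebraic on $(0,1]$. It is also finite and nonincreasing there. Semialgebraic functions of one variable grow at most polynomially [7, Section 2.6], so $\Gamma(\delta)\le C\delta^{-q}$ for some $C,q\ge0$. Take $\beta=1/(q+1)$ and $\delta_k=\min\{1,\epsilon_k^\beta\}$. Then $\epsilon_k\Gamma_k=O(\epsilon_k^\beta)$ and $\sum_{j\ge k}\delta_j\epsilon_j\le\epsilon_k\sum_{j\ge k}\epsilon_j^\beta$.

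For part 3, (8) with $\delta=\frac12$ shows that

$$\operatorname{dist}(x,K)=\|x\|\quad\Longrightarrow\quad\operatorname{dist}(x,K)\le2\Gamma(\tfrac12)\,\ell(x). \tag{10}$$

If $K$ is a subspace, then $f$ and hence $\ell$ are invariant under translation by $K$ [23, Section 8]. It suffices to apply (10) to the projection of $x$ onto $K^\perp$.

If $\dim\ker M\le1$ and $K$ is not a subspace, then $K=\mathbb R_+d$ and $\ker M=\mathbb Rd$. When $\langle x,d\rangle\le0$, (10) applies. Otherwise, $\operatorname{dist}(x,K)=\operatorname{dist}(x,\ker M)=O(\|Mx\|)$.

Finally, let $f(x)=\frac12\langle x,Qx\rangle+h(x)$ with $Q\succeq0$ and $h$ polyhedral. By (7), $h(0)=0$ and $0\in\partial h(0)$, so $h\ge0$. Thus $h(x)$ and $\|Qx\|$ are $O(\ell(x))$. The cone $K$ is defined by $Qd=0$, $Md=0$, and the homogeneous versions of the linear inequalities defining $\{h\le0\}$. Each $x\in\operatorname{dom}f$ violates this system by $O(\ell(x))$. Hoffman's bound [20], by which the distance to the solution set of a consistent linear system is at most a constant times the violation, completes the proof. $\square$

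The next lemma turns a bound on the accumulated error in terms of itself into an absolute bound.

**Lemma 9.** *Let $\epsilon_k>0$ and $\delta_k,\Gamma_k\ge0$ satisfy (9). Let $\{x^k\}\subset\mathbb R^n$, let $e_k\ge0$, and put $E_k=1+\sum_{j=1}^ke_j$. Suppose that, for some $C>0$ and all $k$,*

$$e_k\le\epsilon_k\big(\delta_k\|x^k\|+C\Gamma_kE_k\big), \tag{11}$$

$$\sum_{j=2}^k\epsilon_j\|x^j-x^{j-1}\|\le CE_k. \tag{12}$$

*Then $\sum_ke_k<\infty$. If $\delta_k\equiv0$, hypothesis (12) may be omitted.*

*Proof.* Choose $i\ge1$ so that $\sum_{j>i}\epsilon_j\Gamma_j\le1/(4C)$ and $\sum_{j\ge h}\delta_j\epsilon_j\le\epsilon_h/(4C)$ for all $h>i$. Sum (11) from $i+1$ to $k$, using $\|x^j\|\le\|x^i\|+\sum_{h=i+1}^j\|x^h-x^{h-1}\|$. This yields

$$
\begin{aligned}
E_k-E_i&\le\|x^i\|\sum_{j>i}\delta_j\epsilon_j+\sum_{h=i+1}^k\|x^h-x^{h-1}\|\sum_{j\ge h}\delta_j\epsilon_j+\tfrac14E_k\\
&\le\|x^i\|\sum_{j>i}\delta_j\epsilon_j+\tfrac12E_k .
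\end{aligned}
$$

Hence $\{E_k\}$ is bounded. Hypothesis (12) was used only for a term that vanishes when $\delta_k\equiv0$. $\square$

### 3.3 Convergence of the ADMM

For any run of Algorithm 2.1, define

$$r^k=Mx^k-z^k,\qquad\mu^k=p^{k-1}+c(Mx^k-z^{k-1}),\qquad V_k=\tfrac1{2c}\|p^k\|^2+\tfrac c2\|z^k\|^2.$$

Steps 1–4 imply

$$y_1^k-M^\top\mu^k\in\partial f(x^k),\qquad y_2^k+p^k\in\partial g(z^k). \tag{13}$$

We also set $e_k=\max\{0,\langle y_1^k,x^k\rangle\}$, $E_k=1+\sum_{j=1}^ke_j$, and

$$H_k=f(x^k)+g(z^k)+f^*(y_1^k-M^\top\mu^k)+g^*(y_2^k+p^k).$$

By (7), all four terms of $H_k$ are nonnegative.

**Lemma 10.** *For every run, there is $C$ such that, for all $k$,*

$$V_k+\sum_{j=1}^k\big(H_j+\|Mx^j-z^{j-1}\|^2+\|r^j\|^2\big)\le CE_k,\qquad\sum_{j=2}^k\Delta_j\le CE_k. \tag{14}$$

*Proof.* Fenchel's equality and (13) give

$$H_k=\langle y_1^k,x^k\rangle+\langle y_2^k,z^k\rangle-\langle\mu^k,Mx^k\rangle+\langle p^k,z^k\rangle.$$

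Expanding squares shows that the last two terms sum to $V_{k-1}-V_k-\frac c2\|Mx^k-z^{k-1}\|^2$. We thus obtain an equality form of the standard ADMM estimate [15, 18]:

$$V_k+H_k+\tfrac c2\|Mx^k-z^{k-1}\|^2=V_{k-1}+\langle y_1^k,x^k\rangle+\langle y_2^k,z^k\rangle. \tag{15}$$

Let $T=\sum_j\tau_j$ and $\bar V_k=\max_{j\le k}V_j$. Then

$$\sum_{j=1}^k\tau_j\|z^j\|\le T\sqrt{2\bar V_k/c}\le\tfrac12\bar V_k+T^2/c.$$

Summing (15) first shows that $\bar V_k=O(E_k)$, and then gives the same bound for the sums of $H_j$ and $\|Mx^j-z^{j-1}\|^2$.

For $k\ge2$, let $w=(y_2^k-y_2^{k-1})/c$. Monotonicity of $\partial g$ gives $\langle r^k+w,z^k-z^{k-1}\rangle\ge0$, so $\|r^k+w\|\le\|Mx^k-z^{k-1}+w\|$. Therefore

$$\|r^k\|\le\|Mx^k-z^{k-1}\|+2(\tau_k+\tau_{k-1})/c,$$

which completes the first bound in (14).

For the second, let $L_k=f(x^k)+g(z^k)+\langle p^k,r^k\rangle+\frac c2\|r^k\|^2$. Changing $x$, $z$, and $p$ in turn, we find for $k\ge2$ that

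$$L_{k-1}-L_k=\Delta_k+\big[\psi_k(z^{k-1})-\psi_k(z^k)\big]-c\|r^k\|^2.$$

Strong convexity of $\psi_k$ makes the bracketed term at least $-\tau_k^2/(2c)$. Also, $L_k\ge-\|p^k\|^2/(2c)\ge-V_k$. Consequently,

$$\sum_{j=2}^k\Delta_j\le L_1+V_k+\sum_{j=2}^k\Big(c\|r^j\|^2+\frac{\tau_j^2}{2c}\Big)=O(E_k).\qquad\square$$

**Proposition 11.** *Under Assumptions 1 and 2, a run of Algorithm 2.1 converges in each of the following cases:*

1. *It is a descent run and $\{\epsilon_k\}$ is geometric.*
2. *It is a descent run, $f$ is semialgebraic, and $\{\epsilon_k\}$ is nonincreasing with $\sum_k\epsilon_k^\beta<\infty$, where $\beta$ is as in Lemma 8.*
3. *The sequence $\{\epsilon_k\}$ is summable and $\Gamma(0)<\infty$. In particular, summability suffices for an arbitrary inner solver if the solution set of (P) is bounded.*

*Proof.* A bounded solution set forces $K=\{0\}$, and hence $\Gamma(0)<\infty$ by Lemma 8. In all three cases $\{\epsilon_k\}$ is adapted, with $\delta_k\equiv0$ in the third.

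The first bound in (14) implies $\ell(x^k)\le1+H_k+\|r^k\|+\|z^k\|=O(E_k)$. Together with (8), (13), and Lemma 6, this gives (11). In a descent run, (6) and the second bound in (14) give (12). Lemma 9 now shows that $\sum_ke_k<\infty$.

By (14), the sequences $\{p^k\}$ and $\{z^k\}$ are bounded, and

$$H_k\to0,\qquad r^k\to0,\qquad\mu^k-p^k=c(Mx^k-z^{k-1}-r^k)\to0.$$

In particular, $f(x^k)+g(z^k)\to0$, which is the optimal value. By lower semicontinuity, every limit point $\bar p$ of $\{p^k\}$ satisfies $f^*(-M^\top\bar p)=g^*(\bar p)=0$. Thus $\bar p$ solves (D), and $(0,0,\bar p)$ is a KKT point.

To show that the limit point is unique, we argue as Alves and Svaiter do in [2]. Normalizing at $(0,0,\bar p)$ leaves $x^k$, $z^k$, $y_1^k$, and $y_2^k$ unchanged. Hence (15) shows that

$$\tfrac1{2c}\|p^k-\bar p\|^2+\tfrac c2\|z^k\|^2$$

increases at step $k$ by at most the summable amount $e_k+\tau_k\|z^k\|$. It therefore converges. If $\tilde p$ is another limit point, subtracting the two corresponding sequences shows that $\langle p^k,\bar p-\tilde p\rangle$ converges. Evaluating its limit along the two subsequences gives $\|\bar p-\tilde p\|^2=0$. $\square$

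**Remark:** Since $\sum_kH_k<\infty$ and $c\sum_{j\le k}r^j=p^k-p^0$, the averaged iterates have objective error and infeasibility $O(1/k)$, as in the exact ADMM. The constant depends on the problem through $\Gamma$.

### 3.4 The method of multipliers with varying penalty parameters

Let $F:\mathbb R^n\times\mathbb R^m\to(-\infty,+\infty]$ be closed proper convex. Consider the problem $\min_xF(x,0)$ and its dual $\min_pF^*(0,-p)$. The method of multipliers obtains $x^k$ by approximately minimizing

$$\phi_k(x)=\min_u\big\{F(x,u)+\langle p^{k-1},u\rangle+\tfrac{c_k}2\|u\|^2\big\}. \tag{16}$$

It then sets $p^k=p^{k-1}+c_ku^k$, where $u^k$ attains the minimum in (16) at $x^k$. For instance, let $F(x,u)=f(x)$ when $h(x)\le u$, and $+\infty$ otherwise. Then (16) is the usual augmented Lagrangian for the convex constraints $h(x)\le0$. Affine and conic constraints are treated similarly.

**Proposition 12.** *Suppose that $(0,-p^*)\in\partial F(x^*,0)$ for some $(x^*,p^*)$, that $\inf_kc_k>0$ and $\rho=\sup_kc_{k+1}/c_k<\infty$, and that $\{c_k\epsilon_k\}$ is geometric. Let each subproblem (16) be started at $x^{k-1}$ and stopped by the plain rule, with steps satisfying Definition 4. Then $\{p^k\}$ converges to a dual solution, and*

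$$\|u^k\|=o(1/c_k),\qquad|F(x^k,u^k)-F(x^*,0)|=o(1/c_k).$$

*Proof.* Normalize as in Section 3.1, so that $F$ and $F^*$ are nonnegative and vanish at the origin. The accepted subgradient $y^k\in\partial\phi_k(x^k)$ satisfies $(y^k,-p^k)\in\partial F(x^k,u^k)$. Set

$$F_k=F(x^k,u^k),\quad F_k^*=F^*(y^k,-p^k),\quad V_k=\tfrac12\|p^k\|^2,\quad\pi_k=\tfrac12\|c_ku^k\|^2.$$

Let $e_k=c_k\max\{0,\langle y^k,x^k\rangle\}$ and $E_k=1+\sum_{j\le k}e_j$. Fenchel's equality gives

$$V_k-V_{k-1}+\pi_k+c_k(F_k+F_k^*)=c_k\big(F_k+F_k^*+\langle p^k,u^k\rangle\big)\le e_k. \tag{17}$$

Hence

$$V_k+\sum_{j\le k}\big(\pi_j+c_jF_j+c_jF_j^*\big)=O(E_k). \tag{18}$$

Apply Section 3.1 to the function $F$ and the linear map $(x,u)\mapsto u$. By (18), $1+F_k+\|u^k\|=O(E_k)$. Lemmas 6 and 8 then give (9) and (11), with $c_k\epsilon_k$ in place of $\epsilon_k$ and with $\Gamma_k=1+\Gamma(\delta_k)$.

Using $u^{k-1}$ as a candidate in (16), and applying (17) at index $k-1$, we obtain

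$$c_k\phi_k(x^{k-1})\le\rho e_{k-1}+\rho^2\pi_{k-1}.$$

We also have $c_k\phi_k(x^k)=c_kF_k+V_k-V_{k-1}$. It follows that $\sum_{j=2}^kc_j\Delta_j=O(E_k)$, so multiplying (6) by $c_k$ and summing gives (12). By Lemma 9, $\{E_k\}$ is bounded.

Now (18) gives $c_ku^k\to0$ and $c_kF_k\to0$. This proves both rates, since undoing the normalization changes the objective error only by $\langle p^*,u^k\rangle$. Also, $\{p^k\}$ is bounded and $F_k^*\to0$, so its limit points are dual solutions. The last paragraph of the proof of Proposition 11, with (17) in place of (15), shows that there is only one limit point. $\square$

## 4 Necessity of Geometric Tolerances

### 4.1 Common elements of the counterexamples

In each example, $x=(u,v)$, $Mx=u$, $g$ is the indicator function of $\{0\}$, $z^0=0$, and $c=1$. The $z$ subproblem is solved exactly by $z^k=0$. Algorithm 2.1 then becomes the method of multipliers for the constraint $u=0$:

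$$\phi_k(u,v)=f(u,v)+\langle p^{k-1},u\rangle+\tfrac12\|u\|^2,\qquad p^k=p^{k-1}+u^k. \tag{19}$$

Replacing $M$ by $M/\sqrt c$ and $p^k$ by $\sqrt c\,p^k$ gives the same examples for any other $c>0$. We always have $f\ge0=f(0)$, so the origin is a KKT point.

We describe only the trial pairs that the algorithm examines. In each example, any two outer iterations either call $\mathcal F$ with different arguments or examine initial parts of the same sequence. We can therefore complete the definition of $\mathcal F$ by using proximal point steps with unit parameter wherever it is unspecified. These steps satisfy (5), and their subgradients tend to zero because the subproblem objectives are bounded below. Thus Assumption 2 holds.

### 4.2 Divergence for tolerances that are not geometric

We take $f$ to be the indicator function of a cone. Each time the tolerance stays nearly constant for long enough, the algorithm will repeatedly accept one slightly infeasible point while the multiplier grows. The larger multiplier then produces a larger constraint violation at the next scale.

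Define orthonormal vectors

$$a(\theta)=(-\cos\theta,\sin\theta),\qquad b(\theta)=(\sin\theta,\cos\theta),$$

so that $\langle a(\theta),b(\theta')\rangle=\sin(\theta-\theta')$. For $j\ge0$, let

$$\theta_j=2^{-j},\qquad\eta_j=4^{-j},\qquad\zeta_j=8^{-j}/1200,\qquad\theta_j'=\theta_j-\arcsin\zeta_j.$$

Then $\theta_{j-1}'>\theta_j$ and $\sin(\theta'_{j-1}-\theta_j)\ge\theta_j/2$. Write $a_j,b_j$ for the vectors at $\theta_j$, and $a_j',b_j'$ for those at $\theta_j'$. With $\chi_j=(1-\zeta_j^2)^{1/2}$, we have

$$a_j=\chi_ja_j'+\zeta_jb_j',\qquad b_j=\chi_jb_j'-\zeta_ja_j'. \tag{20}$$

Given numbers satisfying

$$R_0=1,\qquad R_{j+1}\ge R_j/\zeta_j^2, \tag{21}$$

let $\mathcal C\subset\mathbb R^2\times\mathbb R^2$ be the closed convex cone generated by

$$A_j=\big(a_j,\ R_j(\eta_j,1)\big),\qquad B_j=\big(\zeta_jb_j',\ R_j(\eta_j,1)\big),\qquad j\ge1.$$

**Lemma 13.** *Let $j\ge1$ and $Q>0$. Each pair $(q,y)$ below satisfies $\langle y,v\rangle\le\langle q,u\rangle$ for all $(u,v)\in\mathcal C$, with equality at $A_j$. The third also gives equality at $B_j$.*

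- *(N1) $q=Qb(\theta)$ and $y=(0,-\omega/R_j)$, where $\theta\in[\theta_j,\theta'_{j-1}]$ and $\omega=-\langle q,a_j\rangle\ge Q\theta_j/4$.*
- *(N2) $q=Qb_j$ and $y=(Q\zeta_j/R_j)(1,-\eta_j)$.*
- *(N3) $q=Qb_j'$ and $y=(Q\zeta_j/R_j)(2/\eta_j,-1)$.*

*Proof.* We may take $Q=1$ and check the generators $A_i$ and $B_i$. For $i=j$, the stated equalities follow by substitution. In cases (N1) and (N2), we have $\langle y,v\rangle\le0\le\langle q,u\rangle$ at $B_j$.

Let $i<j$. In case (N1), again $\langle y,v\rangle\le0\le\langle q,u\rangle$. In the other two cases,

$$\langle y,v\rangle\le R_i/R_j\le\zeta_i^2\le\zeta_i/2\le\langle q,u\rangle.$$

Let $i>j$. Then $R_i/R_j\ge\zeta_j^{-2}$ and $\eta_i\le\eta_j/4$. In the three cases, $\langle y,v\rangle$ is at most $-\theta_j/(4\zeta_j^2)$, $-3\eta_j/(4\zeta_j)$, and $-1/(2\zeta_j)$, respectively. Each bound is less than $-1$, whereas $\langle q,u\rangle\ge-1$. $\square$

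Let $f$ be the indicator function of $\mathcal C$. Wherever equality holds in Lemma 13, the vector $(-q,y)$ is normal to $\mathcal C$, and so

$$(p^{k-1}+u-q,\ y)\in\partial\phi_k(u,v). \tag{22}$$

**Proposition 14.** *Suppose that $\{\epsilon_k\}$ is positive, nonincreasing, and summable, but not geometric. Then there are an instance of (P) with $n=4$ and $m=2$, satisfying Assumption 1, and a descent run with $\kappa=1/12$, for which both $\{p^k\}$ and $\{Mx^k-z^k\}$ are unbounded.*

*Proof.* Monotonicity and summability give $k\epsilon_k\to0$. Moreover, for every $N\ge1$ there are infinitely many $h$ with $\epsilon_{h+N}\ge\epsilon_h/2$. Otherwise, we would have $\sum_{j\ge k}\epsilon_j\le2N\epsilon_k$ for all large $k$.

We construct the run in stages, choosing $R_j$ at the start of stage $j$. Lemma 13 holds for all later choices satisfying (21), so the construction is not circular. Every inner loop first tests its starting point, and every trial subgradient has the form (22).

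Stage $j$ begins during an outer iteration $k_j$ with $p^{k_j-1}=P_jb'_{j-1}$, at the trial point $t_jA_j$, where $t_j=S_j/R_j$. The positive numbers $k_j$, $P_j$, and $S_j$ are inherited from the preceding stage and do not depend on $R_j$. We start with $k_1=P_1=S_1=1$ and $x^0=t_1A_1$. Write

$$P_jb'_{j-1}=\bar Pb_j-\alpha_ja_j,\qquad\text{so that}\qquad0<\bar P\le P_j\le2^{j+1}\alpha_j. \tag{23}$$

Let $N=\lceil\zeta_j^{-2}\rceil$. Choose $h\ge k_j$ with $\epsilon_{h+N}\ge\epsilon_h/2$, and set $\bar\epsilon=\epsilon_h$ and $R_j=\alpha_j/(4\bar\epsilon)$. Since $h\epsilon_h\to0$, we can take $h$ large enough that

$$R_j\ge R_{j-1}/\zeta_{j-1}^2,\qquad R_j\eta_j\ge2,\qquad4\bar\epsilon\le\bar P\zeta_j,\qquad ht_j\le\alpha_j/2. \tag{24}$$

In cases (N2) and (N3), $\|y\|\le3Q\zeta_j/(\eta_jR_j)$. Setting $Q^*=50\cdot2^j\alpha_j$, we conclude in these cases that

$$Q\le Q^*\ \text{ and }\ k\le h+N\quad\Longrightarrow\quad\|y\|\le\bar\epsilon/2\le\epsilon_k. \tag{25}$$

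*Phase 1: a step along the ray through $A_j$.* As long as the point $t_jA_j$ is retained,

$$p^{k-1}+t_ja_j=\bar Pb_j-\omega_ka_j,\qquad\omega_k=\alpha_j-(k-k_j+1)t_j.$$

For $k_j\le k\le h$, (24) gives $\alpha_j/2\le\omega_k\le\alpha_j$. By (23), case (N1) applies with $q=p^{k-1}+t_ja_j$. It supplies a subgradient of norm $\omega_k/R_j\in[2\bar\epsilon,4\bar\epsilon]$. This subgradient is first rejected at some iteration $\bar k\le h$, and then $\epsilon_{\bar k}<4\bar\epsilon$.

At that iteration, put $\omega=\omega_{\bar k}$ and move to $\alpha A_j$, where $\alpha=\omega+t_j\in[\alpha_j/2,\alpha_j]$. The step has length at most $2\omega R_j$ and reduces $\phi_{\bar k}$ by $\omega^2/2$. It thus satisfies (4) with $\kappa=1/4$. At the new point, use (N2) with $Q=\bar P$. By (25) the point is accepted, and

$$p^{\bar k}=\bar Pb_j,\qquad\|u^{\bar k}\|=\alpha\ge\alpha_j/2. \tag{26}$$

*Phase 2: two steps from $\alpha A_j$ to $\alpha B_j$.* By (20), the segment joining these points consists of

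$$X(\xi)=\alpha B_j+(\xi a_j',0),\qquad0\le\xi\le\alpha\chi_j.$$

In iteration $\bar k+1$, move from $X(\alpha\chi_j)$ to $X(\bar P\zeta_j)$. In iteration $\bar k+2$, move to $X(0)$. By (23) and (24), each step has length $d\ge\bar P\zeta_j\ge4\bar\epsilon$.

In iteration $\bar k+i$, use (N3) with $Q=Q_i$, where

$$Q_i=\bar P\chi_j+i\alpha\zeta_j.$$

For $i=1,2$, equations (20) and (22) give the subgradient $(da_j',y)$ before the step and $(0,y)$ after it. The first is rejected, because $\epsilon_{\bar k+i}<4\bar\epsilon\le d$. The second is accepted by (25), because $Q_2\le Q^*$. The decrease is $d^2/2$ and $\|y\|\le d$, so (4) holds with $\kappa=1/4$. The resulting multiplier is $p^{\bar k+i}=Q_ib_j'$.

*Phase 3: growth of the multiplier.* For $i\ge3$, test $\alpha B_j$ with the subgradient $(0,y)$ given by (N3) and $Q=Q_i$. While this point is accepted, $p^{\bar k+i}=Q_ib_j'$. If $Q_i\le Q^*$, then $i\le100\cdot2^j/\zeta_j\le N$, so (25) guarantees acceptance. On the other hand, $Q_i$ increases and $\epsilon_k\to0$, so rejection eventually occurs.

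At the first rejection, $Q=Q_i>Q^*$. Set

$$k_{j+1}=\bar k+i,\qquad P_{j+1}=Q_{i-1}\ge Q/2,\qquad S_{j+1}=\alpha R_j.$$

Applying (23) to the next stage gives

$$\alpha_{j+1}\ge2^{-j-2}P_{j+1}\ge6\alpha_j. \tag{27}$$

Choose $R_{j+1}$ as described above, and step to $t_{j+1}A_{j+1}$, where the next stage begins. This step leaves the last coordinate unchanged. Since $t_{j+1}\le\alpha$, its length is at most $\alpha R_j\eta_j+2\alpha\le2\alpha R_j\eta_j$. The product of its length and the rejected subgradient norm is therefore at most $6Q\alpha\zeta_j$. For $k=k_{j+1}$, we also have

$$\phi_k(\alpha B_j)\ge P_{j+1}\alpha\zeta_j\ge\tfrac12Q\alpha\zeta_j,\qquad\phi_k(t_{j+1}A_{j+1})=-\alpha_{j+1}t_{j+1}+\tfrac12t_{j+1}^2\le0.$$

Thus (4) holds with $\kappa=1/12$, and the stage is complete.

By (26) and (27), $\{u^k\}$ is unbounded. Since $u^k=p^k-p^{k-1}$, so is $\{p^k\}$. $\square$

We can now state the main result.

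**Proposition 15.** *Fix $c>0$ and a nonnegative summable sequence $\{\tau_k\}$. For a positive, nonincreasing, summable sequence $\{\epsilon_k\}$, the following are equivalent:*

1. *Every descent run of Algorithm 2.1 converges, on every instance satisfying Assumptions 1 and 2.*
2. *Every such run has bounded multipliers.*
3. *$\sum_{j\ge k}\epsilon_j=O(\epsilon_k)$.*

*The same equivalence holds for the method of multipliers with constant penalty parameter.*

*Proof.* Statement 1 implies statement 2. Statement 2 implies statement 3 by Proposition 14, whose run is a run of both methods. Statement 3 implies statement 1 by Propositions 11 and 12. $\square$

**Remark:** The example has $\dim\ker M=2$. By Lemma 8 and Proposition 11, no example with a smaller kernel exists.

### 4.3 Smooth problems and gradient inner solvers

We now show that failure also occurs with smooth objectives and steps along the negative gradient. As in [8, 25], we prescribe the iterates first and interpolate a convex function afterward.

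**Lemma 16.** [5, Theorem 1.3] *Let $f_0:E\to\mathbb R$ and $G:E\to\mathbb R^n$ be defined on an arbitrary set $E\subset\mathbb R^n$. Suppose that, for some $L>0$ and all $X,X'\in E$,*

$$D(X',X):=f_0(X')-f_0(X)-\langle G(X),X'-X\rangle\ge\frac1{2L}\|G(X')-G(X)\|^2. \tag{28}$$

*Then there is a convex $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $f=f_0$ and $\nabla f=G$ on $E$.*

In our applications, $G$ is bounded. Thus (28) holds for large $L$ on any family of pairs for which $D$ is bounded away from zero.

Both examples use a path that crosses a widening convex region along its inward normals.

**Lemma 17.** *Let $\gamma>1$ and $\Lambda>0$. There are points $v_k\in\mathbb R^2$, unit vectors $\nu_k$, and numbers $T_k$, for $k\ge0$, and a constant $C$, such that:*

1. *$v_{k+1}=v_k-T_k\nu_k$, with $\Lambda(k+1)^\gamma\le T_k\le C(k+1)^\gamma$.*
2. *$\langle\nu_j,v_j-v\rangle\ge\Lambda(j+1)^\gamma$ if $v=0$, or if $v=v_k$ with $k-j$ odd.*
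3. *$\langle\nu_j,v_j-v_k\rangle\ge\Lambda(j+1)^\gamma/(1+\min\{j,k\})^2$ whenever $k\ne j$.*

*Proof.* Let $\beta=2\gamma/(2\gamma+1)$, $W(s)=s^\beta$, and $s_0=1$. Since $W$ is sublinear, we may choose $s_{k+1}>s_k$ such that

$$s_{k+1}-s_k=W'(s_k)\big(W(s_k)+W(s_{k+1})\big). \tag{29}$$

Put $\rho_k=s_{k+1}/s_k$ and $\omega_k=s_k^{2-2\beta}\ge1$. Then $\rho_k-1=\beta(1+\rho_k^\beta)/\omega_k$, which implies $\rho_k\le(1+\beta)/(1-\beta)$. Writing $\asymp$ for comparability up to constants depending on $\gamma$, we obtain $\rho_k-1\asymp1/\omega_k$, and hence $\omega_{k+1}-\omega_k\asymp1$. Therefore

$$W(s_k)=\omega_k^\gamma\asymp(k+1)^\gamma,\qquad\log\rho_k\asymp1/(k+1).$$

Set $v_k=((-1)^kW(s_k),s_k)$, and let $\nu_k$ be the unit vector along $((-1)^k,-W'(s_k))$. By (29), $v_k-v_{k+1}=T_k\nu_k$ with $T_k\asymp(k+1)^\gamma$. For $\rho=s_k/s_j$,

$$\langle\nu_j,v_j-v_k\rangle=\frac{W(s_j)}{\sqrt{1+W'(s_j)^2}}\Big[1-\beta+\beta\rho-(-1)^{j+k}\rho^\beta\Big].$$

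The same formula with $\rho=0$ gives $\langle\nu_j,v_j\rangle$. In the cases of part 2, the bracket is at least $1-\beta$. If $k-j$ is even, it is at least a positive constant times $\min\{1,\log^2\rho\}$. For $k\ne j$, we have $|\log\rho|\ge\log\rho_{\min\{j,k\}}$. All three claims thus hold with some positive constant in place of $\Lambda$. Multiplying the points $v_k$ by a sufficiently large number completes the proof. $\square$

**Proposition 18.** *Let $\epsilon_k=k^{-\gamma}$ with $\gamma>1$. There is a problem in three variables, with one linear equality constraint, a convex objective with Lipschitz gradient, and a unique dual solution, on which the following hold from the same starting point:*

1. *The exact method finds a solution in two iterations.*
2. *There is a run of Algorithm 2.1 in which $\{p^k\}$ alternates between two nonoptimal values and $\|Mx^k-z^k\|$ is a positive constant. Each inner loop takes two gradient steps, and these satisfy the strong Wolfe conditions with constants independent of $k$.*

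*Proof.* It suffices to treat $\epsilon_k=k^{-\gamma}/6$. Indeed, the substitution $x=6x'$ multiplies gradients by $6$ and preserves gradient steps and the Wolfe conditions.

Apply Lemma 17 with $\Lambda=60$. For $k\ge0$, set

$$\sigma_k=(-1)^k,\quad\lambda_k=\epsilon_{k+1},\quad y_k=\lambda_k\nu_k,\quad t_k=\frac{T_k}{2\lambda_k}-\frac14,\quad\omega_k=\frac3{2t_k}.$$

Then $\lambda_k\le1/6$, the numbers $t_k\lambda_k^2$ are bounded above and are at least $4$, and $0<\omega_k\le\lambda_k^2$. Prescribe the following data in $\mathbb R\times\mathbb R^2$:

| Point | $f_0$ | $G$ |
|---|---|---|
| $X_k=(\sigma_k,\ v_k)$ | $1$ | $(-\sigma_k/2,\ y_k)$ |
| $Y_k=(\sigma_k/2,\ v_k-y_k/2)$ | $11/8$ | $(\sigma_k(\omega_k-1),\ 2y_k)$ |
| $Z_\pm=(\pm1,\ 0)$ | $0$ | $0$ |

To verify (28), write $m_{jk}=\langle y_j,v_j-v_k\rangle\ge0$. We have $D(Z_\pm,Z_\mp)=0$, with equal gradients, and $D(X_k,Z_\pm),D(Y_k,Z_\pm)\ge1$.

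Next, suppose that $X\in\{X_j,Y_j\}$ and that $X'$ either is $Z_\pm$ or has an index of the opposite parity. Part 2 of Lemma 17 contributes at least $10$ to $D(X',X)$. The remaining terms have total magnitude at most $\frac{11}8+2+\frac1{18}$, so $D(X',X)\ge6$.

If $j$ and $k$ have the same parity, then

$$D(Y_k,X_j)=\tfrac18+m_{jk}+\tfrac12\langle y_j,y_k\rangle\ge\tfrac1{12},$$

$$D(X_k,Y_j)=\tfrac18+2m_{jk}-\tfrac12\omega_j-\lambda_j^2\ge\tfrac1{12}.$$

If also $j\ne k$, let $\lambda=\max\{\lambda_j,\lambda_k\}$. Part 3 of Lemma 17 and $\gamma>1$ give $m_{jk}\ge10\lambda^2$. Thus

$$D(X_k,X_j)=m_{jk}\ge\lambda^2,\qquad D(Y_k,Y_j)=2m_{jk}+\langle y_j,y_k-y_j\rangle\ge\lambda^2.$$

For these last pairs, the gradients differ in norm by at most $5\lambda$. Hence Lemma 16 applies. The resulting $f$ is nonnegative and vanishes on the segment $[Z_-,Z_+]$. Since $\nabla f(0)=0$, the only dual solution is $0$.

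Start from $x^0=X_0$ and $p^0=1/2$. The function $\phi_1$ attains its minimum, and all its minimizers have $u=-1/2$. The exact method therefore obtains $p^1=0$ and solves the problem in the next iteration.

For the inexact run, suppose that $x^k=X_k$ and $p^k=\sigma_k/2$. At $X_k$, $Y_k$, and $X_{k+1}$, the function $\phi_{k+1}$ has values $2$, $7/4$, and $1$, and gradients

$$(\sigma_k,y_k),\qquad(\sigma_k\omega_k,2y_k),\qquad(0,y_{k+1}).$$

Gradient steps with stepsizes $1/2$ and $t_k$ lead from $X_k$ to $Y_k$ and then to $X_{k+1}$. Only the last of the three points passes the test with tolerance $\lambda_k$. Hence $x^{k+1}=X_{k+1}$ and $p^{k+1}=\sigma_{k+1}/2$.

Each step reduces $\phi_{k+1}$ by at least $1/4$, while its stepsize times its squared gradient norm is bounded uniformly in $k$. This is the Armijo condition. The inner products of successive gradients have magnitudes at most $3\lambda_k^2$ and $2\lambda_k^2$. Each is at most half the squared norm of the earlier gradient, so the strong curvature condition holds with constant $1/2$. $\square$

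The final example shows that the hypothesis of a descent run cannot be dropped from Proposition 15, or weakened to monotonicity of the inner solver.

**Proposition 19.** *There are a problem in five variables, with one linear equality constraint and a convex objective with Lipschitz gradient, and a starting point, with the following property. For every positive sequence $\{\epsilon_k\}$, Algorithm 2.1 has a run whose inner steps are steepest descent steps with exact line search, and for which*

$$p^k=1,\qquad f(x^k)>1\qquad\forall k.$$

*The optimal value is $0$, it is attained, and the unique dual solution is $0$.*

*Proof.* Apply Lemma 17 with $\gamma=3$ and $\Lambda=8$. In $\mathbb R\times\mathbb R^2\times\mathbb R^2$, define

$$X_{2j}=(0,v_j,v_j),\qquad G(X_{2j})=\Big(-1,\ \frac{\nu_j}{2j+1},\ 0\Big),$$

$$X_{2j+1}=(0,v_{j+1},v_j),\qquad G(X_{2j+1})=\Big(-1,\ 0,\ \frac{\nu_j}{2j+2}\Big),$$

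and let $f_0(X_i)=1+1/(i+1)$. Add the points $Z_\pm=(\pm1,0,0)$, with zero value and zero gradient.

Suppose that $X'$ is a data point other than $X_i$ or $X_{i-1}$. By Lemma 17, the last four coordinates contribute at least $4$ to $D(X',X_i)$. The other terms contribute at least $-3$, so $D(X',X_i)\ge1$. Also, $D(X_i,Z_\pm)\ge1$. The remaining nontrivial pairs satisfy

$$D(X_{i-1},X_i)=\frac1{i(i+1)}\ge\frac13\|G(X_{i-1})-G(X_i)\|^2.$$

Lemma 16 gives a function $f$ that is minimized at the origin with value $0$. As before, the only dual solution is $0$.

When the multiplier is $1$, the subproblem gradient at $X_i$ is $G(X_i)+(1,0,0)$. The step $X_{i+1}-X_i$ is a negative multiple of this vector and is orthogonal to the subproblem gradient at $X_{i+1}$. It is therefore a steepest descent step with exact line search. These gradients tend to zero, so an inner loop started at any $X_i$ stops at one of the points $X_{i'}$. All these points have $u=0$. Starting from $x^0=X_0$ and $p^0=1$, the multiplier thus never changes. $\square$

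**Remark:** Proposition 15 characterizes the tolerances that are safe for the whole class in Definition 4. A particular solver in that class may tolerate slower decay. In particular, we have not determined whether the gradient method with a fixed stepsize can fail when $\epsilon_k=k^{-\gamma}$.
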